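# Mixed Tabulation Has Truly Random Statistics on Sketches Larger Than Its Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch is usually analysed with a truly random hash function and implemented with a fast one. Dahlgaard, Knudsen and Thorup [NIPS'17] observed that with mixed tabulation, the histograms produced by one permutation hashing (OPH) and feature hashing (FH) look like the truly random ones, even when the sketch has more bins than a lookup table has entries. On large inputs the known theorems give only tail bounds, and for OPH they require tables larger than the sketch.

We prove that the whole distribution is correct, however the input is structured and even if the sketch is polynomially larger than the tables. Consider any sum of polynomially many terms, each an arbitrary function of the keys that hash into a prescribed window. The windows may overlap, and each may hold $N^{1-\eta}$ keys in expectation, where $N$ is the table size. If the terms are polynomially bounded integers, then under mixed tabulation with constantly many derived characters, the sum is within total variation distance $N^{-\gamma}$ of its truly random distribution. Here $\eta,\gamma>0$ are arbitrary constants. A similar statement holds for real terms.

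This covers densified OPH, HyperLogLog, FH on all vectors, and the cost and recall of locality-sensitive hashing. The hash function is unchanged and takes constant time. The window size is optimal up to the factor $N^\eta$, and the result for $k$ bins does not follow even from $(k-1)$-independence.

## 1 Introduction

Many sketches compress a set or a vector by throwing its elements into $k$ bins with a single hash function. An estimate is then formed by adding up one contribution per bin. One permutation hashing [LOZ12, SL14], feature hashing [WDL+09] and HyperLogLog [FFGM07] all work this way. Their error bars come from the distribution that the estimate would have under truly random hashing.

Dahlgaard, Knudsen and Thorup [DKT17] asked which concrete hash functions deserve these error bars on structured input. They plotted the empirical distribution of the estimates. Linear schemes were visibly wrong, whereas the mixed tabulation scheme of [DKRT15] reproduced the reference histograms. Their sketches had up to $500$ bins, and the implementation they give has tables of $256$ entries.

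These plots raise a theoretical question. Can a constant-time hash function, far smaller than the sketch it fills, give the estimate the right distribution on every input?

### 1.1 Why large sketches are difficult

Let $N$ be the table size. The known comparisons with truly random hashing isolate the keys that matter and show that these keys hash independently. For mixed tabulation, [DKRT15] obtain tail bounds for OPH in this way when $k\le N/(4d\log N)$, where $d$ is the number of derived characters. The FH guarantee of [DKT17] needs a vector with fewer than $N$ non-zeros. Tornado tabulation [BBK+23] permits $N/2$ selected keys. Arguments of this kind must stop near $k=N$, because a larger sketch can have more entropy than the hash function.

Some results go beyond this point. Houen and Thorup bound the moments of sums with one key per term [HT22] and prove a sparse Johnson–Lindenstrauss theorem [HT23], both for mixed tabulation. These are concentration results, and they lose factors depending on the key length. Highly independent hashing [Tho13] also gives moment and tail bounds. We show in Section 4, however, that independence below $k$ does not determine the distribution of the OPH estimate.

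General pseudorandom generators offer another route. Generators for small space [Nis92, KPTW23] need a seed at least as long as the state they fool, which here is the whole sketch. The generator of Gopalan, Kane and Meka [GKM18] fools sums with one key per term.

The closest results are the generators for symmetric and threshold functions of small constant-depth circuits [LVW93, Vio07, ST18]. They have short seeds, and they do apply to the OPH estimate. They are Nisan–Wigderson constructions that read $2^{\Theta(\sqrt{\log u})}$ seed bits per output bit, where $u$ is the universe size. Thus they do not give constant-time hashing, and they say nothing about tabulation.

### 1.2 Our contribution

We answer the question affirmatively for mixed tabulation itself. We define a class of *local statistics* and show that each of them has essentially its truly random distribution (Theorem 1). The number of terms can be any polynomial in $N$, and there is no computational restriction on a term. To our knowledge, no constant-time hash function with tables smaller than the sketch was known to have this property, even for the OPH estimate alone.

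As a consequence, every tail bound, confidence interval and local limit theorem for such a statistic transfers with its constants intact, at an additive cost of $N^{-\gamma}$ in probability. For example, tables of size $u^{0.01}$ suffice for OPH with any number of bins up to $u$.

The result is asymptotic, and the number of derived characters is a large constant. It does not certify the particular choice of four derived 8-bit characters in [DKT17].

## 2 Preliminaries

Write $[m]=\{0,\dots,m-1\}$, $\lg=\log_2$ and $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z)$. Keys come from $U=\Sigma^c$, where $\Sigma=[N]$ and $N$ is a power of two. Hash values lie in $[m]$ with $m=2^r$. We treat characters and hash values as bit strings, and $\oplus$ denotes XOR.

Throughout, $H:U\to[m]$ is truly random. We identify a function $g:U\to[m]$ with its graph $\{(x,g(x)):x\in U\}$. Total variation distance is denoted by $d_{TV}$.

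### 2.1 Similarity estimation

Let $k$ divide $m$. In OPH [LOZ12], a key $x$ goes to bin $g(x)\bmod k$ with value $\lfloor g(x)/k\rfloor$. The entry $\mathrm{sk}(A)[j]$ of the sketch of a non-empty set $A$ is the smallest value in bin $j$.

With densification [SL14], each bin also has an independent random direction. An empty bin copies the nearest non-empty bin in that direction, cyclically, and adds a large offset times the distance. The estimate of $|A\cap B|/|A\cup B|$ is the fraction of entries in which the two sketches agree.

### 2.2 Feature hashing

Let $m=2k$, and read $g(x)$ as a bin in $[k]$ together with a sign $\operatorname{sgn}(x)$. FH [WDL+09] maps $v\in\mathbb R^U$ to $v'\in\mathbb R^k$, where $v'_j$ is the sum of $\operatorname{sgn}(x)v_x$ over the keys in bin $j$.

### 2.3 Locality-sensitive hashing

An LSH index [IM98] has $t$ tables, each addressed by an OPH sketch of size $k$. A query retrieves a stored set if their sketches coincide in some table. As suggested in [DKT17], we obtain the $t$ basic hash functions by cutting one long hash value into $t$ blocks.

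### 2.4 Mixed tabulation

A *simple tabulation* function looks up each of the $c$ characters of a key in its own uniformly random table and XORs the results. *Mixed tabulation* with $d$ derived characters [DKRT15] is

$$h(x)=h_0(x)\oplus T_1[y_1(x)]\oplus\dots\oplus T_d[y_d(x)].$$

Here $h_0:U\to[m]$ and $y_1,\dots,y_d:U\to\Sigma$ are simple tabulation functions, and $T_1,\dots,T_d:\Sigma\to[m]$ are uniformly random tables, all independent. Evaluation takes $c+d$ lookups. We never use the randomness of $h_0$, so our guarantees also hold for double tabulation [Tho13], which omits it.

## 3 Local Statistics with Mixed Tabulation

A *window* is a set $Q\subseteq U\times[m]$. Its *mass* is $|Q|/m$, the expected size of $H\cap Q$. For example, the window $X\times[m]$ shows the hash values of a fixed key set $X$. The window $A\times V$ shows which keys of $A$ hash into $V$, and where they land.

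An *$(n,\lambda)$-local statistic* is a function

$$Z(g)=\sum_{\tau}\phi_\tau(g\cap Q_\tau)$$

with at most $n$ terms, where every window $Q_\tau$ has mass at most $\lambda$ and the $\phi_\tau$ are arbitrary real functions. Our main result is proved in Appendix A.

**Theorem 1.** *Fix integers $c,C,\gamma\ge1$ and $\eta\in(0,1)$. There is $d_0\le 2^{O(C/\eta)}c(c+\gamma)$ such that the following holds for all sufficiently large $N$. Let $h$ be mixed tabulation with $d\ge d_0$ derived characters and $r\le N^C$ output bits, and let $Z$ be $(N^C,N^{1-\eta})$-local.*

1. *We have $|\mathrm E[\mathrm e(Z(h))]-\mathrm E[\mathrm e(Z(H))]|\le N^{-\gamma}$.*
2. *If the terms are integers of absolute value at most $N^C$, then $d_{TV}(Z(h),Z(H))\le N^{-\gamma}$.*
3. *If each term takes at most $N^C$ distinct real values, then for every real $z$,*
$$|\Pr[Z(h)\le z]-\Pr[Z(H)\le z]|\le N^{-\gamma}.$$

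The analyses in [DKRT15, BBK+23] bound the number of relevant keys in the entire sketch. Theorem 1 bounds only the number seen by a single term. In the corollaries below, $c,C,\gamma$ are fixed, $N$ is sufficiently large and $r\le N^C$.

**Corollary 1 (OPH).** *Let $A,B\subseteq U$ be non-empty, $m\ge|U|$ and $k\le N^C$. Let*

$$X=\sum_{j\in[k]}\phi_j(\mathrm{sk}(A)[j],\mathrm{sk}(B)[j]),$$

*where the $\phi_j$ are integers of absolute value at most $N^C$. Then $d=2^{O(C)}c(c+\gamma)$ derived characters suffice for $d_{TV}(X(h),X(H))\le N^{-\gamma}$.*

*Proof.* Fix the directions. For each $j$, order $[m]$ first by the distance of the bin from $j$ in the direction of $j$, and then by value. The entry $\mathrm{sk}(A)[j]$ is determined by the first element of $g(A)$ in this order.

Let $V$ consist of the first $\min\{m,\lceil m\lg^2N/|A|\rceil\}$ elements, and put $Q_{A,j}=A\times V$. This window has mass at most $\lg^2N+1$. If $g$ meets it, then $g\cap Q_{A,j}$ determines the entry. Moreover, $H$ misses it with probability at most $\exp(-\lg^2N)$.

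Let $Z$ be the part of the sum $X$ over those $j$ for which both $Q_{A,j}$ and $Q_{B,j}$ are met, and let $Z_0$ count the other $j$. Both statistics are local, with windows $Q_{A,j}\cup Q_{B,j}$, and $X=Z$ when $Z_0=0$. Apply Theorem 1 with $\eta=1/2$ and exponent $\gamma+1$ to both. This gives

$$d_{TV}(X(h),X(H))\le 2N^{-\gamma-1}+2\Pr[Z_0(H)>0]\le N^{-\gamma}.\qquad\square$$

This includes the similarity estimate, its $b$-bit version and the number of empty bins. When $m$ is polynomial in $N$, it also includes the harmonic sum in HyperLogLog, scaled to an integer, since each register is a function of the minimum in its bin.

**Corollary 2 (LSH).** *Let $tk\le\sqrt N$, and let each of the $t$ blocks have at least $\lg|U|$ bits. Consider at most $N^C$ pairs, each consisting of a query and a stored set. Let $X_1$ be the number of retrieved pairs, and let $X_2$ be the number of retrieved pairs above a given similarity threshold. With $d=2^{O(C)}c(c+\gamma)$, the distributions of $(X_1,X_2)$ under $h$ and $H$ are within total variation distance $N^{-\gamma}$.*

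*Proof.* The integer $X_1+(N^C+1)X_2$ determines both counts and has one term per pair. Give each term the union of the $2tk$ windows for its sketch entries, whose mass is at most $N^{2/3}$. Then argue as in Corollary 1, with $\eta=1/3$ and with $C+1$ in place of $C$. $\square$

**Corollary 3 (FH).** *With $d=2^{O(c)}\gamma$, for all $v\in\mathbb R^U$, $k\le|U|$ and $z\in\mathbb R$, the probabilities of $\|v'\|_2^2\le z$ under $h$ and $H$ differ by at most $N^{-\gamma}$.*

*Proof.* Expanding $\|v'\|_2^2$ gives $N^{2c}$ terms. Each depends on at most two hash values and takes at most three values. Apply part 3 of Theorem 1. $\square$

In particular, the tight trade-off of Freksen, Kamma and Larsen [FKL18] carries over, up to an additive $2N^{-\gamma}$ in the failure probability.

**Proof idea.** Put $f=\mathrm e(Z)$. It suffices to show that flipping one bit of one hash value barely changes $\mathrm E[f(h)]$. By editing the tables, we can flip this bit together with the same bit of a sparse set of other keys. For a truly random function, Parseval's identity shows that the extra flips hide the first one.

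By Cauchy–Schwarz the same holds for $h$, provided that the remaining derived characters fool the products $f(g\oplus Y)\overline{f(g\oplus Y')}$ for sparse $Y,Y'$. In such a product, every term that sees no flipped key cancels. After constantly many rounds no terms are left.

The difficulty is that the keys seen by a window depend on the hash values, and one rare event can affect all windows at once. We therefore choose which tables to edit as a function of the hash values, in a way that the edit cannot disturb.

The Cauchy–Schwarz step follows the proofs that sums of small-bias generators fool low-degree polynomials [BV10, Lov09, Vio09]. There a derivative lowers the degree, whereas here it lowers the number of terms. We measure progress by the conditional expectations used by Kim and Vu [KV00]. The passage from Fourier transforms to distributions is as in [GKM18].

## 4 Lower bounds

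We show that the windows cannot be much larger, that $d$ must grow with $C$, and that independence does not explain Corollary 1.

**Proposition 1.** *Let $c\ge2$ and $d$ be fixed, and let $N$ be large. In each of the following cases there are $r=O(\lg N)$ and a statistic $Z$ with terms in $\{0,1\}$ such that $d_{TV}(Z(h),Z(H))\ge1-1/N$:*

1. *$Z$ is $(1,O(N))$-local;*
2. *$c\ge d+2$ and $Z$ is $(N^{2d},4)$-local.*

*Proof.* For part 1, take $m=N$. There are at most $N^{(c+d+cd)N}$ possible functions $h$. Fix $(c+d+cd)N+1$ keys, and let $Z$ indicate that their hash values agree with one of these functions. Then $Z(h)=1$ always, while $\Pr[Z(H)=1]\le1/N$.

For part 2, take $m=N^{2d+1}$ and fix $N^d+1$ prefixes in $\Sigma^{c-1}$. Let $Z(g)$ count the pairs $\{a,a'\}$ of them with

$$g(a0)\oplus g(a1)\oplus g(a'0)\oplus g(a'1)=0.$$

Two of the prefixes make the same contribution to all $d$ derived characters, so $Z(h)\ge1$ always. A union bound gives $\Pr[Z(H)\ge1]\le1/N$. $\square$

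**Proposition 2.** *Let $k\ge2$ be a power of two and let $\delta>0$. For suitable $U$ and $m$, there are sets $A,B$ and a $(k-1)$-independent hash function under which the OPH estimate has total variation distance at least $1/2-\delta$ from its truly random distribution.*

*Proof.* Take $B\subset A=U$ with $|A|=2|B|$, and pair each key of $B$ with a key of $A\setminus B$. Generate $H$ by drawing two uniform values per pair and tossing a coin to decide which key gets which.

Call the values good if they are distinct, every bin is non-empty, and the $k$ bin minima belong to different pairs. This has probability at least $1-\delta$ when $|B|$ and $m/|B|^2$ are large. For good values, entry $j$ of the two sketches agrees exactly when the corresponding coin gives the minimum of bin $j$ to $B$. The number of agreements is then even with probability $1/2$.

Now, whenever the values are good, condition the coins on this number being even. Given the values, any $k-1$ coins remain independent and uniform. The new function is therefore $(k-1)$-independent, and its probability of an even count is larger by at least $(1-\delta)/2$. $\square$

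## 5 Conclusion

With constantly many derived characters, mixed tabulation gives local statistics their truly random distribution up to polynomially small error. The tables need only be somewhat larger than the number of keys seen by one term, and the sketch may be polynomially larger than the tables.

For $N^C$ terms, our bound on the number of derived characters is exponential in $C$, while the lower bound is linear. Closing this gap, and finding bounds that are meaningful for 8-bit characters, remain open.

# Appendix

## A Omitted proofs

We prove Theorem 1. Put

$$\varepsilon=\eta/5,\qquad \lambda=N^{1-\eta},\qquad \theta=N^{-2\varepsilon},\qquad L=\lfloor C/\varepsilon\rfloor+1.$$

In the lemmas, implicit constants and the meaning of "large $N$" may depend on $c,C,\eta$ and a constant integer $p\ge1$. They never depend on $r$ or on the statistic.

### A.1 Cancellation in simple tabulation

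A function $y$ *cancels* a key set $X$ if it takes every value an even number of times on $X$. We need a bound that holds regardless of the size of $X$.

**Lemma 1.** *A simple tabulation function $y:\Sigma^c\to\{0,1\}^b$ cancels a fixed non-empty set $X$ with probability at most $2^{c-b}$.*

*Proof.* Work in the $\mathbb F_2$-algebra with basis $\langle z\rangle$, $z\in\{0,1\}^b$, and product $\langle z\rangle\langle z'\rangle=\langle z\oplus z'\rangle$. Cancellation means that $\pi(X)=\sum_{x\in X}\langle y(x)\rangle$ is zero. Let $z_1,\dots,z_c$ be independent and uniform. We claim that for every fixed element $a$ of the algebra,

$$\Pr[a\,\pi(X)=0]\le\Pr\Big[a\prod_{j=1}^c(1+\langle z_j\rangle)=0\Big].$$

For $c=0$ we have $\pi(X)=1$, and the claim is trivial. For $c>0$, pick a character that occurs last in some key of $X$. Let $z$ be its table entry, and let $X'\subseteq\Sigma^{c-1}$ be the non-empty set of prefixes that precede it in $X$.

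With all other entries fixed, $a\pi(X)=\langle z\rangle a\pi(X')+a'$ for a fixed $a'$. If this vanishes at some $z_0$, then it vanishes at $z$ exactly when $(1+\langle z\oplus z_0\rangle)a\pi(X')=0$. Hence

$$\Pr[a\pi(X)=0]\le\Pr[a(1+\langle z_c\rangle)\pi(X')=0].$$

Fixing $z_c$ and using induction proves the claim.

Take $a=1$. If $z_1,\dots,z_c$ are linearly independent, the product is a sum of $2^c$ distinct basis elements and is non-zero. They are dependent with probability at most $(2^c-1)2^{-b}$. $\square$

### A.2 Flipping one bit

A *test* is a complex function $f$ of $g:U\to[m]$ with $|f|\le1$. A *shift* of $f$ is a test $g\mapsto f(g\oplus g_0)$ for a fixed $g_0$. For a class $\mathcal F$ of tests that is closed under shifts, define

$$\mathrm{err}_d(\mathcal F)=\sup_{f\in\mathcal F}|\mathrm E[f(h)]-\mathrm E[f(H)]|,$$

where $h$ has $d$ derived characters. Fixing a pair $(y_j,T_j)$ turns its contribution into a shift, so $\mathrm{err}_d$ is non-increasing in $d$.

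For a key $x$ and a bit position $i$, let $\Delta=\Delta_{x,i}$ be the function equal to $2^i$ at $x$ and zero elsewhere. Every $g_0$ is the XOR of at most $|U|r\le N^{c+C}$ such functions, and $h\oplus g_0$ is truly random for uniform $g_0$. Therefore

$$\mathrm{err}_d(\mathcal F)\le N^{c+C}\sup_{f,x,i}|\mathrm E[f(h)]-\mathrm E[f(h\oplus\Delta_{x,i})]|.\tag{1}$$

From now on fix $x$ and $i$. Let $b=c+\lceil\varepsilon\lg N\rceil$. Split $y_j=(y'_j,y''_j)$, where $y''_j$ has $b$ bits. The two parts are independent simple tabulation functions. Define

$$S_j=\{x'\ne x:y'_j(x')=y'_j(x)\}.$$

These sets are independent, and each contains any given key with probability at most $\rho=2^b/N=O(N^{\varepsilon-1})$.

Let $\xi_j:\{0,1\}^b\to\{0,1\}$ be fresh uniformly random functions. For $J\subseteq\{1,\dots,d\}$, put

$$Y_J(x')=2^i\cdot\bigoplus_{j\in J:\ x'\in S_j}\xi_j(y''_j(x')),\qquad \beta_J=\bigoplus_{j\in J}\xi_j(y''_j(x)),$$

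$$(M_Jf)(g)=\mathrm E_\xi\big[(-1)^{\beta_J}f(g\oplus Y_J)\big].$$

The operator $M_J$ depends only on the functions $y_j$ with $j\in J$, and $|M_Jf|\le1$.

A *rule* assigns to each $g$ a set $J(g)\subseteq\{1,\dots,d\}$. It may depend on the sets $S_j$, but it must not depend on bit $i$ of any value of $g$.

**Lemma 2.** *Given a test $f$ and a rule, let $\Phi(g)=|(M_{J(g)}f)(g)|$. Then*

$$|\mathrm E[f(h)]-\mathrm E[f(h\oplus\Delta)]|\le \mathrm E[\Phi(h)]+\mathrm E[\Phi(h\oplus\Delta)].$$

*Proof.* Fix $J$, all $y_j$ and all $\xi_j$. For each $j\in J$ and $z\in\{0,1\}^b$, XOR $2^i\xi_j(z)$ into the entry $T_j[(y'_j(x),z)]$. This preserves the distribution of the tables. It changes $h$ into $h\oplus Y_J\oplus\beta_J\Delta$ and leaves $J(h)$ unchanged. With $I_J=\mathbf 1[J(h)=J]$, we get

$$\begin{aligned}\mathrm E\big[I_J\,(f(h)-f(h\oplus\Delta))\big]&=\mathrm E\big[I_J\,(-1)^{\beta_J}(f(h\oplus Y_J)-f(h\oplus\Delta\oplus Y_J))\big]\\&=\mathrm E\big[I_J\,((M_Jf)(h)-(M_Jf)(h\oplus\Delta))\big].\end{aligned}$$

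Sum over $J$ and use $J(h\oplus\Delta)=J(h)$. $\square$

**Lemma 3.** *For a fixed test $f$ and a fixed set $J$, we have $\mathrm E\,|(M_Jf)(H)|^2\le N^{-\varepsilon|J|}$, where the expectation is over $H$ and the $y_j$.*

*Proof.* Expand $f$ in the orthonormal basis of parities of the $|U|r$ bits of $g$. For such a parity $\chi$, let $X_j$ consist of $x$ and those keys of $S_j$ whose bit $i$ occurs in $\chi$. Then

$$M_J\chi=\chi\cdot\prod_{j\in J}\mathrm E_{\xi_j}\Big[(-1)^{\sum_{x'\in X_j}\xi_j(y''_j(x'))}\Big]=\chi\cdot\prod_{j\in J}\mathbf 1[y''_j\text{ cancels }X_j].$$

Each $X_j$ is non-empty and determined by $y'_j$. By Lemma 1, the last product equals $1$ with probability at most $N^{-\varepsilon|J|}$. Parseval's identity and $\mathrm E|f(H)|^2\le1$ finish the proof. $\square$

### A.3 Patterns and loads

A *point* is an element of $U\times[m]$. A *pattern* is a possibly empty set of points with distinct keys. A *family of width $s$* is a non-negative weight function $w$ on patterns that vanishes on patterns of size greater than $s$. Sets and multisets of patterns are viewed as families. Define

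$$w[g]=\sum_{\omega\subseteq g}w(\omega),\qquad w^*(\sigma)=\sum_{\omega\supseteq\sigma}w(\omega)\,m^{-|\omega\setminus\sigma|},\qquad \|w\|=\max_\sigma w^*(\sigma).$$

We call $\|w\|$ the *load*. It is monotone, homogeneous and subadditive, and it is at least every individual weight. Note that $w^*$ is again a family of width $s$.

A *variant* of a pattern is obtained by flipping bit $i$ in any subset of its values. Let $\tilde w(\omega)$ be the total weight of the variants of $\omega$.

**Lemma 4.** *If $w$ has width $s$, then*

1. *$w^{**}\le2^sw^*$ pointwise, and hence $\|w^*\|\le2^s\|w\|$;*
2. *$\|\tilde w\|\le2^s\|w\|$;*
3. *$\mathrm E\big[w[H]^p\big]\le(2^{sp}\|w\|)^p$.*

*Proof.* For part 1, a pattern $\omega\supseteq\sigma$ contributes $w(\omega)m^{-|\omega\setminus\sigma|}$ to $w^{**}(\sigma)$ once for each pattern between $\sigma$ and $\omega$. There are at most $2^s$ of these.

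For part 2, flipping bit $i$ on a key set $F$ turns $w$ into a family $w^F$ of the same load. For uniformly random $F$ we have $\tilde w\le2^s\,\mathrm E_F[w^F]$ pointwise.

For part 3, expand the power and sum over one pattern at a time. Suppose the union $\Omega$ of the earlier patterns is a pattern, since otherwise the contribution is zero. Group the next pattern by its intersection with $\Omega$. This gives

$$\mathrm E\big[w[H]\mid\Omega\subseteq H\big]\le\sum_{\sigma\subseteq\Omega}w^*(\sigma)\le2^{sp}\|w\|.\qquad\square$$

We can now define the classes used in the induction. For $0\le s\le L$, put $D_s=N^{C-s\varepsilon}$. The class $\mathcal F_s$ consists of the tests

$$f(g)=\psi(g)\,\mathrm e\Big(\sum_\tau\phi_\tau(g)\Big)$$

with finitely many terms that satisfy the following conditions.

- **(F1)** Each term has a window $Q_\tau$ of mass at most $2^s\lambda$ and a *trigger* $\omega_\tau\subseteq Q_\tau$, which is a pattern of size at most $s$. The real number $\phi_\tau(g)$ is determined by $g\cap Q_\tau$, and it is zero unless $\omega_\tau\subseteq g$.
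- **(F2)** The multiset of triggers has load at most $D_s$.
- **(F3)** There is a set $\mathcal B$ of patterns, of width $s$ and load at most $(\lg N)^s$, such that the test $\psi(g)$ is determined by which members of $\mathcal B$ are contained in $g$.

Each class is closed under shifts, since a shift just permutes the values at each key. For $Z$ as in Theorem 1 we have $\mathrm e(Z)\in\mathcal F_0$, using empty triggers and $\psi=1$. Since $D_L<1$, tests in $\mathcal F_L$ have no terms at all.

### A.4 Reducing the load

**Lemma 5.** *For $s<L$, constant $p$, large $N$ and all $d\ge0$,*

$$\mathrm{err}_{d+2p}(\mathcal F_s)\le 2^{p+1}N^{c+C}\sqrt{2N^{-\varepsilon p}+\mathrm{err}_d(\mathcal F_{s+1})}.$$

*Proof.* Let $h$ have $d+2p$ derived characters. Fix $f\in\mathcal F_s$, $x$ and $i$. Write $D=D_s$, and let $w$ be the multiset of triggers. Let $\tilde Q_\tau$ be the closure of $Q_\tau$ under flipping bit $i$. Its mass is at most $2^{s+1}\lambda$.

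**Candidates.** A *candidate* is a triple $(\tau,\omega,q)$, where $\omega$ is a variant of $\omega_\tau$, $q\in\tilde Q_\tau$, and $\omega\cup\{q\}$ is a pattern. We allow $q\in\omega$. The trigger of the candidate is $\omega\cup\{q\}\subseteq\tilde Q_\tau$, and its key is the key of $q$. For $S\subseteq U$, let $w_S$ be the multiset of triggers of the candidates with key in $S$. It has width $s+1$.

For $|\sigma|\le s+1$, split the candidates according to whether $q\in\omega$, $q\in\sigma\setminus\omega$, or $q\notin\omega\cup\sigma$. This gives

$$w_U^*(\sigma)\le s\,\tilde w^*(\sigma)+\sum_{q\in\sigma}\tilde w^*(\sigma\setminus\{q\})+2^{s+1}\lambda\,\tilde w^*(\sigma).$$

In the last case there are at most $2^{s+1}\lambda m$ choices of $q$, each with an extra factor $1/m$. By Lemma 4(2), $\|w_U\|=O(\lambda D)$.

**The rule.** For $j\le2p$, call a pattern $\sigma$ *$j$-heavy* if $w_{S_j}^*(\sigma)>\theta D$. Put

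$$J(g)=\{j\le2p: g\text{ contains no }j\text{-heavy pattern}\}.$$

Flipping bit $i$ on any key set permutes the candidates and preserves their keys. Hence all variants of a $j$-heavy pattern are $j$-heavy, and $J(\cdot)$ is a rule.

We have $\mathrm E[w^*_{S_j}]\le\rho\,w_U^*$ pointwise. For fixed $g$, Markov's inequality and a union bound over $\sigma\subseteq g$ give

$$\Pr[j\notin J(g)]\le\frac{\rho}{\theta D}\,w_U^*[g].$$

For fixed $g$, these events are independent over $j$. By Lemma 4(1) and 4(3), any $p$ given indices are all missing from $J(H)$ with probability

$$O\big((\rho\lambda/\theta)^p\big)=O(N^{-2\varepsilon p})\le N^{-\varepsilon p}.$$

Thus $\Pr[|J(H)|<p]\le4^pN^{-\varepsilon p}$. Let $\Phi$ be as in Lemma 2. Applying Lemma 3 to each $J\subseteq\{1,\dots,2p\}$ with $|J|\ge p$, we obtain

$$\mathrm E[\Phi(H)^2]\le2\cdot4^pN^{-\varepsilon p}.\tag{2}$$

**The new tests.** Fix $y_1,\dots,y_{2p}$ and $J\subseteq\{1,\dots,2p\}$. Let $Y,Y'$ be functions with values in $\{0,2^i\}$ that vanish outside $\bigcup_{j\in J}S_j$. We claim that

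$$f'(g)=\mathbf 1[J(g)=J]\,f(g\oplus Y)\,\overline{f(g\oplus Y')}\quad\text{belongs to }\mathcal F_{s+1}.\tag{3}$$

Write $f'=\psi'\,\mathrm e(\sum_\tau\delta_\tau)$, where

$$\psi'(g)=\mathbf 1[J(g)=J]\,\psi(g\oplus Y)\overline{\psi(g\oplus Y')},\qquad \delta_\tau(g)=\phi_\tau(g\oplus Y)-\phi_\tau(g\oplus Y').$$

We first check (F3). Let $\mathcal B_j$ be the set of inclusion-minimal $j$-heavy patterns. If $\sigma$ is $j$-heavy, no member of $\mathcal B_j$ properly contains it, so $\mathcal B_j^*(\sigma)\le1$. Otherwise Lemma 4(1) gives

$$\mathcal B_j^*(\sigma)\le\frac{w_{S_j}^{**}(\sigma)}{\theta D}\le\frac{2^{s+1}w_{S_j}^*(\sigma)}{\theta D}\le2^{s+1}.$$

Let $\mathcal B'$ consist of all variants of members of $\mathcal B$, together with all members of $\mathcal B_1,\dots,\mathcal B_{2p}$. The members of $\mathcal B'$ contained in $g$ determine $\psi'(g)$. The set $\mathcal B'$ has width $s+1$, and its load is at most

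$$2^s(\lg N)^s+2p\,2^{s+1}\le(\lg N)^{s+1}.$$

For (F2), *keep* a candidate if, for some $j\in J$, its key lies in $S_j$ and its trigger contains no $j$-heavy pattern. Let $v_j$ be the multiset of triggers of the candidates kept because of $j$. If $\sigma$ is $j$-heavy, then $v_j^*(\sigma)=0$. Otherwise $v_j^*(\sigma)\le w^*_{S_j}(\sigma)\le\theta D$. So the triggers of all kept candidates have load at most $2p\,\theta D\le D_{s+1}$.

For (F1), note that $\delta_\tau(g)$ is determined by $g\cap\tilde Q_\tau$. Suppose that $J(g)=J$ and $\delta_\tau(g)\ne0$. One of the two values of $\phi_\tau$ is non-zero, so $g$ contains a variant $\omega$ of $\omega_\tau$. Also, $g\cap\tilde Q_\tau$ contains a point $q$ with key in $S_j$ for some $j\in J$, since otherwise $g\oplus Y$ and $g\oplus Y'$ would have the same intersection with $Q_\tau$. Thus $(\tau,\omega,q)$ is a candidate whose trigger lies in $g$. It is kept, because $g$ contains no $j$-heavy pattern.

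Fix an order on the kept candidates. For each kept candidate $(\tau,\omega,q)$, create a term with window $\tilde Q_\tau$ and trigger $\omega\cup\{q\}$. Its value is $\delta_\tau(g)$ if this is the first kept candidate of $\tau$ whose trigger lies in $g$, and zero otherwise. This value is determined by $g\cap\tilde Q_\tau$. By the preceding paragraph, the new terms sum to $\sum_\tau\delta_\tau(g)$ whenever $\psi'(g)\ne0$. This proves (3).

**Transfer to $h$.** Fix $y_j$ and $T_j$ for all $j\le2p$. Let $\xi'$ be an independent copy of $\xi$, defining $Y'_J$ and $\beta'_J$. Then

$$\Phi(g)^2=\sum_{J\subseteq\{1,\dots,2p\}}\mathrm E_{\xi,\xi'}\Big[(-1)^{\beta_J+\beta'_J}\,\mathbf 1[J(g)=J]\,f(g\oplus Y_J)\overline{f(g\oplus Y'_J)}\Big].$$

By (3), this is a linear combination of tests in $\mathcal F_{s+1}$ whose coefficients have total absolute value at most $4^p$. Under our conditioning, $h$ and $h\oplus\Delta$ are fixed shifts of a mixed tabulation function with $d$ derived characters. Replacing either by $H$ therefore changes the expectation of $\Phi^2$ by at most $4^p\,\mathrm{err}_d(\mathcal F_{s+1})$.

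Removing the conditioning and using (2), both $\mathrm E[\Phi(h)^2]$ and $\mathrm E[\Phi(h\oplus\Delta)^2]$ are at most

$$4^p\big(2N^{-\varepsilon p}+\mathrm{err}_d(\mathcal F_{s+1})\big).$$

Cauchy–Schwarz, Lemma 2 and (1) complete the proof. $\square$

### A.5 The last level

**Lemma 6.** *For constant $p$, large $N$ and $d=(cL+2)p$, we have $\mathrm{err}_d(\mathcal F_L)\le4N^{c+C-p/2}$.*

*Proof.* Fix $f\in\mathcal F_L$, $x$ and $i$. There are no terms, so $f=\psi$. Let $\mathcal B'$ be the set of variants of members of $\mathcal B$. It has width $L$ and load $O(\lg^LN)$.

Let $J(g)$ consist of those $j\le p$ for which no member of $\mathcal B'$ contained in $g$ has a key in $S_j$. This is a rule, since $\mathcal B'$ is closed under taking variants.

For $J=J(g)$, the functions $g$ and $g\oplus Y_J$ contain the same members of $\mathcal B$. Indeed, a member contained in either one has a variant in $g$, so $Y_J$ vanishes on its keys. Hence $(M_Jf)(g)=f(g)\,\mathrm E[(-1)^{\beta_J}]$, which is zero unless $J$ is empty. By Lemma 2 and (1), it remains to prove

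$$\Pr[J(h)=\emptyset]\le2N^{-p/2}.$$

Let $\mathcal E$ be the event that no non-empty set of at most $Lp$ keys is cancelled by all of $y_{p+1},\dots,y_d$. By Lemma 1, it fails with probability at most

$$N^{cLp}(2^c/N)^{(cL+1)p}=O(N^{-p})\le N^{-p/2}.$$

Fix all the $y_j$ such that $\mathcal E$ holds. Every non-empty parity of the bits of at most $Lp$ hash values then contains some bit of some $T_j$ an odd number of times, and so it is unbiased. Thus $h$ is conditionally $Lp$-independent.

Now $\mathbf 1[J(g)=\emptyset]\le P(g)$, where

$$P(g)=\prod_{j=1}^p\ \sum_{\omega\in\mathcal B'}\mathbf 1[\omega\subseteq g]\;\mathbf 1[\omega\text{ has a key in }S_j].$$

Each monomial of $P$ involves at most $Lp$ hash values, and $\mathcal E$ is independent of $S_1,\dots,S_p$. By Lemma 4(3),

$$\mathrm E[P(h)\mid\mathcal E]=\mathrm E[P(H)]\le(L\rho)^p\,\mathrm E\big[\mathcal B'[H]^p\big]=O\big((\rho\lg^LN)^p\big)\le N^{-p/2}.\qquad\square$$

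### A.6 Proof of Theorem 1

**Part 1.** Put $\gamma_0=\gamma$ and $\gamma_{s+1}=2(\gamma_s+c+C)+1$, so that $\gamma_s\le2^s(\gamma+2c+2C+1)$.

Lemma 6 with $p=\gamma_{L+1}$ gives $\mathrm{err}_{d_L}(\mathcal F_L)\le N^{-\gamma_L}$ for $d_L=(cL+2)\gamma_{L+1}$. For $s=L-1,\dots,0$, apply Lemma 5 with $p=\lceil\gamma_{s+1}/\varepsilon\rceil$ and set $d_s=d_{s+1}+2p$. Inductively,

$$\mathrm{err}_{d_s}(\mathcal F_s)=O\big(N^{c+C-\gamma_{s+1}/2}\big)=O\big(N^{-\gamma_s-1/2}\big)\le N^{-\gamma_s}.$$

Since $\mathrm e(Z)\in\mathcal F_0$, part 1 holds for all $d\ge d_0$. With absolute implicit constants,

$$d_0=O\big((cL+1/\varepsilon)\,2^L(\gamma+c+C)\big)\le2^{O(C/\eta)}c(c+\gamma).$$

For the other two parts, we use part 1 with error $\delta=N^{-\gamma-2C-1}$. This preserves the form of the bound on $d_0$.

**Part 2.** The statistic takes values in an interval of $R=2N^{2C}+1$ integers. For $z$ in this interval,

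$$\mathbf 1[Z=z]=\frac1R\sum_{a\in[R]}\mathrm e\big(a(Z-z)/R\big).$$

Every multiple of $Z$ is local. Each point probability therefore differs by at most $\delta$, and the total variation distance is at most $R\delta\le N^{-\gamma}$.

**Part 3.** Write $Z$ as a real linear combination of $n\le N^{2C}$ indicators, one for each term and each of its values. The event $Z\le z$ is a linear threshold function of these indicators.

Every linear threshold function on $\{0,1\}^n$ has a representation with integer weights and threshold of absolute value $2^{O(n\log(n+1))}$ [MTT61]. The event therefore equals $Z'\le z'$ for an integer-valued local statistic $Z'$ with the same windows. Here $|Z'|<R/2$ for an integer $R\ge2$ with $\log R=O(N^{2C}\log N)$.

The indicator of an interval modulo $R$ is a linear combination of the characters $u\mapsto\mathrm e(au/R)$, with $-R/2<a\le R/2$. The coefficient is at most $1$ in absolute value for $a=0$. Summing a geometric series bounds it by $1/(2|a|)$ otherwise. The coefficients thus have total absolute value $O(\log R)$, and the two probabilities differ by $O(\delta\log R)\le N^{-\gamma}$. $\square$
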